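# Vorticity and the Time of the First Shock for Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper measures how long the Hamilton-Jacobi-Bellman equation of a Bolza problem stays free of shocks when the drift is not a gradient. The system is $x'=f(x)+u$ in $\mathbf R^n$, $n\ge2$, with running cost $l(x)+\frac12|u|^2$. The drift and all its derivatives are bounded, and so are $l'$ and $l''$. The quantity studied is the shock-free time common to all convex terminal costs of slope at most $\lambda$. For a gradient drift it stays away from zero as $\lambda\to\infty$. If the curl of $f$ has positive mean square, it lies between $c\lambda^{-1/2}$ and $C\lambda^{-1/3}$ for large $\lambda$, with no assumption of periodicity or randomness. Both bounds are optimal in this class. Every periodic drift of the class has the order $\lambda^{-1/2}$, and no fixed function $o(\lambda^{-1/3})$ is an upper bound for all its members.

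## 1 Introduction

Our subject is the equation

$$-\frac{\partial V}{\partial t}+H\Big(x,-\frac{\partial V}{\partial x}\Big)=0,\quad V(T,\cdot)=\varphi,\qquad H(x,p)=\frac12|p|^2+\langle p,f(x)\rangle-l(x)$$

which comes from the Bolza problem

$$\text{minimize}\int_{t_0}^T\Big(l(x)+\frac12|u|^2\Big)ds+\varphi(x(T)),\qquad x'=f(x)+u,\quad x(t_0)=x_0\tag{1}$$

The *characteristics* of $\varphi$ are the solutions of

$$x'=f(x)+p,\qquad p'=-f'(x)^\star p+\nabla l(x)\tag{2}$$

with $p(T)=-\nabla\varphi(x(T))$. There is a *shock* at time $t_0$ if two of them have the same $x(t_0)$ and different $p(t_0)$. Under suitable growth assumptions, Byrnes and Frankowska [5] showed that the absence of shocks is equivalent to continuous differentiability of the value function and to uniqueness of optimal trajectories. The link with conjugate points is developed in [7].

Caroff and Frankowska [6] obtained two kinds of sufficient conditions from a matrix Riccati equation. Their global result for nonlinear drifts [6, Theorem 4.1, Corollary 4.2] requires convexity conditions on the costs and, for problem (1), the symmetry $f'=f'^\star$. Their local result [6, Section 4.3] needs no symmetry, but gives a time interval which depends on a bound for $\nabla\varphi$. The more recent global criteria of Bansil and Mészáros [2] assume that $H''$ is bounded, which here forces $f$ to be affine.

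We ask how much can be guaranteed without symmetry. Let $\tau(\lambda)$ be the shock-free time common to all convex $\varphi$ with $|\nabla\varphi|\le\lambda$. Under the boundedness assumptions of Section 2, if $f'-f'^\star$ has positive mean square, we prove that

$$c\lambda^{-1/2}\le\tau(\lambda)\le C\lambda^{-1/3}\quad\text{for all large }\lambda\tag{3}$$

and that neither side can be improved. The left inequality is what the comparison method of [6] gives. The right one is the main result. It limits every possible method, for each individual drift.

System (2) describes a charge in the magnetic field $f'-f'^\star$ and a potential. Extending the argument of Hopf [10], Bialy [4] proved that a nonzero magnetic field on a conformally flat torus always produces conjugate points; see also [1]. These results concern compact spaces and unlimited time. For fields whose derivatives decay, Yajima [16] obtained a time interval independent of the speed. The exponent $1/3$ is familiar from random media. Kulkarny and White [13], [15] found that random fluctuations of size $\epsilon$ create caustics at distances of order $\epsilon^{-2/3}$, which corresponds to (3) with $\epsilon=1/\lambda$. Inequality (3) says that no arrangement of the vorticity can postpone focusing beyond this scale along all rays. We know of no earlier bound of this kind for arbitrary nonperiodic fields.

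The exponent has a simple explanation. The focusing accumulated along a segment of length $\lambda t$ is a line integral of $f''$. As in Kolountzakis's theorem on the discrepancy of a needle [12], its root mean square is of order $\sqrt{\lambda t}$, and one expects a shock when this reaches $1/t$. There are two obstacles to a proof. First, characteristics cease to be straight at exactly that time, and the medium they meet later might undo the focusing. We exclude this by a volume argument, in the spirit of Berger [3] and Croke [8], localized to a narrow beam. Second, the mean square might be carried by rare rays. This is handled by an iteration over the width of the beam.

Section 2 contains the assumptions and the statements. Section 3 studies characteristics with large costate. In Section 4 we return to the Bolza problem and prove the theorems.

## 2 Minimal Characteristics and Shocks

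Throughout, $n\ge2$ and we assume:

$H_1)$ $f\in C^\infty(\mathbf R^n,\mathbf R^n)$, and $f$ and each of its derivatives are bounded.

$H_2)$ $l\in C^2(\mathbf R^n)$, and $l'$, $l''$ are bounded.

The letters $c,C$ denote positive constants depending only on $n,f,l$. For a matrix, $|\cdot|$ is the Hilbert-Schmidt norm. System (2) has a global $C^1$ flow $\Phi^s$, which preserves Lebesgue measure, and

$$1+|p(s)|\le e^{C|s|}(1+|p(0)|)\tag{4}$$

Since the data are autonomous, we allow any $t_0<T$.

A solution of (2) is called *minimal* on $[a,b]$ if $x$ is the only minimizer of $\int_a^b(\frac12|x'-f(x)|^2+l(x))ds$ among absolutely continuous arcs with the same end points. It is then minimal on every subinterval. Set

$$\tau(\lambda)=\sup\{t\ge0\mid\text{no convex }\varphi\in C^2\text{ with }|\nabla\varphi|\le\lambda\text{ has a shock in }[T-t,T]\}$$

$$\tau^*(\lambda)=\sup\{t\ge0\mid\text{every solution of (2) with }|p(T)|\le\lambda\text{ is minimal on }[T-t,T]\}$$

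The following observation is standard.

**Lemma 2.1** *If a convex $\varphi\in C^2$ has no shock at time $t_0$, then its characteristics are minimal on $[t_0,T]$. In particular $\tau\le\tau^*$.*

**Proof** — Let $(x,p)$ be a characteristic. By Tonelli's theorem, problem (1) with $x_0=x(t_0)$ has a solution. By the maximum principle every solution comes from a characteristic, so $x$ is the only one. Hence it is minimal. Finally, every solution of (2) with $|p(T)|\le\lambda$ is a characteristic of a linear $\varphi$ of slope at most $\lambda$. □

We measure the failure of symmetry by

$$\nu(f)=\limsup_{R\to\infty}\ \sup_Q\frac1{|Q|}\int_Q|f'-f'^\star|^2dx$$

where $Q$ ranges over the translates of $[0,R]^n$.

**Theorem 2.2** *Assume $H_1)$, $H_2)$. Then for all sufficiently large $\lambda$:*

*i) $\tau(\lambda)\ge c\lambda^{-1/2}$. If $f'=f'^\star$ everywhere, or if $f$ has compact support, then $\tau(\lambda)\ge c$.*

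*ii) If $\nu(f)>0$, then $\tau(\lambda)\le\tau^*(\lambda)\le C\lambda^{-1/3}$.*

*iii) If $f$ is $\mathbf Z^n$-periodic and $f'\not\equiv f'^\star$, then $\tau(\lambda)\le\tau^*(\lambda)\le C\lambda^{-1/2}$.*

**Theorem 2.3** *Let $\omega:\mathbf R_+\to\mathbf R_+$ tend to $+\infty$. There is a divergence-free $f$ satisfying $H_1)$ such that the mean of $|f'-f'^\star|^2$ over $[-R,R]^n$ has a positive limit as $R\to\infty$ and, for every $l$ satisfying $H_2)$,*

$$\tau(\lambda)\ge c(\lambda\log\log\lambda)^{-1/3}\ \text{ for large }\lambda,\qquad\limsup_{\lambda\to\infty}\omega(\lambda)\lambda^{1/3}\tau(\lambda)=+\infty$$

Because the upper bounds concern $\tau^*$, more convexity of $\varphi$ does not help.

**Corollary 2.4** *Assume $H_1)$, $H_2)$ and $\nu(f)>0$. For all $\kappa,t>0$ there is $a\in\mathbf R^n$ such that $\varphi(x)=\frac\kappa2|x-a|^2$ has a shock at time $T-t$.*

**Proof** — By Theorem 2.2, some solution of (2) is not minimal on $[T-t,T]$. Take $a=x(T)+p(T)/\kappa$ and apply Lemma 2.1. □

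With $l=-\frac12|f|^2$ and $\kappa\ge\sup|f'|$, these data satisfy every assumption of [6, Corollary 4.2] except symmetry. So the conclusion of that corollary fails for each such drift, however small.

## 3 Properties of Fast Characteristics

In this section $(x(s),p(s))=\Phi^s(x,p)$, and $\partial^\alpha$ denotes a derivative in $x$.

### 3.1 Comparison with Straight Lines

Fix $0<h\le1$. For each $(x,p)$ define

$$\Gamma_s(x,p)=\int_0^s\langle f(x+\sigma p),p\rangle d\sigma,\qquad m(s)=1+\max_{1\le|\alpha|\le3}\ \sup_{|z|\le1}|\partial^\alpha\Gamma_s(x+z,p)|$$

$$\Theta(x,p)=\Big(m(h)^2+m(-h)^2+\frac1h\int_{-h}^hm(s)^2ds\Big)^{1/2}$$

With $\zeta(s)=1-|s|/h$, the focusing along the line and along the true trajectory are measured by

$$G(x,p)=\int_{-h}^h\zeta^2\langle\Delta f(x+sp),p\rangle ds,\qquad\widetilde G(x,p)=\int_{-h}^h\zeta^2\langle\Delta f(x(s)),p(s)\rangle ds$$

The deflection is measured by

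$$d(x,p)=1+|p(h)-p|+|p(-h)-p|+\frac1h\int_{-h}^h|p(s)-p|ds$$

**Lemma 3.1** *We have $|G|\le C\Theta$. There is $\varepsilon>0$, depending only on $n,f,l$, such that $h\Theta(x,p)\le\varepsilon$ implies*

$$d\le C\Theta,\qquad|\widetilde G-G|\le Ch\Theta^2$$

*and, for $|\alpha|=2$ and $|s|\le h$,*

$$\Big|\int_0^s\langle\partial^\alpha f(x(\sigma)),p(\sigma)\rangle d\sigma-\partial^\alpha\Gamma_s(x,p)\Big|\le Ch\Theta\,(m(s)+\Theta)\tag{5}$$

**Proof** — Integration by parts gives $G=-\int(\zeta^2)'\Delta\Gamma_s\,ds$, whence $|G|\le C\Theta$.

Write $x(s)=x+sp+z(s)$ and $p(s)=p+\eta(s)$, so that $|z'|\le C(1+|\eta|)$. Let $\mathcal I\subset[-h,h]$ be the largest interval containing $0$ on which $|z|\le1$, and let $Y^2=h^{-1}\int_{\mathcal I}(1+|\eta|)^2$. For $|\alpha|=1,2$, differentiate $s\mapsto\partial^\alpha\Gamma_s(x+z(s),p)$ and integrate again. For $s\in\mathcal I$ this gives

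$$\Big|\int_0^s\langle\partial^\alpha f(x(\sigma)),p(\sigma)\rangle d\sigma-\partial^\alpha\Gamma_s(x+z(s),p)\Big|\le C\int_{\mathcal I}m\,(1+|\eta|)\le Ch\Theta Y\tag{6}$$

By (2) and the case $|\alpha|=1$,

$$1+|\eta(s)|\le Cm(s)+Ch\Theta Y$$

Hence $Y\le C\Theta+Ch\Theta Y$. For small $\varepsilon$ we get $Y\le C\Theta$ and $|z|\le Ch\Theta\le1/2$ on $\mathcal I$. Thus $\mathcal I=[-h,h]$ and $d\le C\Theta$.

For $|\alpha|=2$, replacing $z(s)$ by $0$ in (6) costs at most $Cm(s)|z(s)|$, which proves (5). Sum over the derivatives making up $\Delta$ and integrate against $(\zeta^2)'$ to obtain the bound on $\widetilde G-G$. □

### 3.2 Focusing of a Narrow Beam

Set $J(s)=\partial x(s)/\partial p$ and

$$\rho(s)=\det(J(s)/s),\qquad\hat\rho(s)=\min\{\rho(s),1+n/2\}$$

**Lemma 3.2** *Let $h<t\le1$, and let the solution through $(x,p)$ be minimal on $[-3t/2,3t/2]$. Then $\rho(s)>0$ for $0<|s|\le t$, and*

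$$\widetilde G(x,p)\le\frac Ct+2\int_{h\le|s|\le t}\frac{\hat\rho(s)-1}{s^2}ds$$

**Proof** — The second variation is

$$\mathcal Q(w)=\int\Big(|w'-f'w|^2+\Big\langle\Big(l''-\sum_kp_kf_k''\Big)w,w\Big\rangle\Big)ds$$

with coefficients evaluated along the solution. By minimality and Jacobi's necessary condition, $\mathcal Q\ge0$ on fields vanishing at $\pm t$, and $J(s)$ is invertible for $0<|s|\le t$. As $J(s)/s\to I$ when $s\to0$, we have $\rho>0$.

Put $X=\partial x(s)/\partial x$, $P_1=\partial p(s)/\partial x$, $P_2=\partial p(s)/\partial p$ and $U=J^{-1}X$. The flow is symplectic, so $J^\star P_2=P_2^\star J$ and $P_2^\star X-J^\star P_1=I$. Therefore

$$U'=J^{-1}(P_1-P_2J^{-1}X)=-J^{-1}(J^{-1})^\star$$

Given $e\in\mathbf R^n$ and $0<s\le t$, let $w$ equal $(X-JU(s))e$ on $[0,s]$ and $(X-JU(-s))e$ on $[-s,0]$. This broken Jacobi field has $w(0)=e$ and $w(\pm s)=0$. Integration by parts gives

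$$\mathcal Q(w)=\langle(U(s)-U(-s))e,e\rangle$$

It also shows that $w$ is $\mathcal Q$-orthogonal to the fields vanishing at $0$ and $\pm s$. Thus $w$ minimizes $\mathcal Q$ among fields with the same three values.

Taking $s=t$ we find $U(t)-U(-t)\ge0$. Taking $s=h$ and comparing with $\zeta e_i$, for an orthonormal basis $(e_i)$, we then find

$$\int_{h\le|s|\le t}|J^{-1}|^2ds\le\operatorname{tr}(U(h)-U(-h))\le\sum_i\mathcal Q(\zeta e_i)\le\frac{2n}h+C-\widetilde G$$

On the other hand, the arithmetic-geometric mean inequality and the convexity of $\rho^{-2/n}$ give

$$s^2|J^{-1}|^2\ge n\rho^{-2/n}\ge\max\{n-2(\rho-1),0\}=n-2(\hat\rho-1)$$

Combining the last two displays, the terms $2n/h$ cancel. □

Until the end of Section 3 we suppose that $\lambda$ is large, depending only on $n,f,l$, and that

$$\lambda^{-1/2}\le t\le\lambda^{-1/4},\qquad\tau^*(4\lambda)>3t\tag{7}$$

By (4), a solution with $|p(0)|\le3\lambda$ satisfies $|p(s)|\le4\lambda$ on $[-3t/2,3t/2]$. It is therefore minimal there.

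Fix a smooth radial probability density $\chi$ on $\mathbf R^n$, positive exactly on the open unit ball, and let $\chi_r=r^{-n}\chi(\cdot/r)$. For functions of $(x,p)$, let $A_r$ be convolution in $p$ with $\chi_r$. Let $\bar A_r$ be the plain average in $p$ over a ball of radius $r$.

**Proposition 3.3** *Assume (7), $h\le t/2$ and $0<r\le\lambda$. Then, for all $x$ and $|p|\le2\lambda$,*

$$A_rG\le\frac Ct+C\sum_{|i|<t/h}\frac1{1+|i|}\,\bar A_r\Big[\Big(\frac\Theta{rh}+h\Theta^2\Big)\circ\Phi^{ih}\Big]\tag{8}$$

**Proof** — At every $(x,q)$ with $|q|\le3\lambda$ we have

$$G\le\frac Ct+Ch\Theta^2+2\int_{h\le|s|\le t}\frac{\hat\rho(s)-1}{s^2}ds\tag{9}$$

If $h\Theta\le\varepsilon$, this follows from Lemmas 3.1 and 3.2. Otherwise $|G|+4/h\le Ch\Theta^2$, while the last term of (9) is at least $-4/h$.

Fix $x$ and $s$, and let $y_s(q)=(x(s)-x)/s$ be the mean velocity of the solution starting at $(x,q)$. This map has Jacobian $\rho(s)$. By minimality it is injective on $\{|q|\le3\lambda\}$. Hence

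$$\int_{|q-p|\le r}\chi_r(p-y_s(q))\,\hat\rho(s)\,dq\le1$$

Since $\hat\rho$ is bounded and $\chi$ is bounded and Lipschitz, it follows that

$$A_r\hat\rho(s)-1\le C\bar A_r\min\{|y_s(q)-q|/r,\,1\}\tag{10}$$

Next, $y_s(q)-q=s^{-1}\int_0^s(p(\sigma)-q+f(x(\sigma)))d\sigma$. Cutting the time into steps of length $h$, we get for $h\le|s|\le t$

$$|y_s(q)-q|\le C\sum_{0\le i<|s|/h}d\big(\Phi^{\pm ih}(x,q)\big)$$

where $\pm$ is the sign of $s$. Moreover

$$\min\{d/r,1\}\le C(\Theta/r+h^2\Theta^2)$$

by Lemma 3.1 if $h\Theta\le\varepsilon$, and trivially otherwise. Insert these bounds in (10) and apply $A_r$ to (9). The term of index $i$ is multiplied by at most $C\int_{\max(1,|i|)h}^\infty s^{-2}ds\le C/((1+|i|)h)$. □

### 3.3 Reduction to a Fourier Series

From now to the end of Section 3 we also assume $\nu=\nu(f)>0$. Choose a cube $Q$ of side $R\ge\lambda^4$ on which the mean of $|f'-f'^\star|^2$ is at least $\nu/2$. Cut $f$ off smoothly within distance $1$ of $\partial Q$ and extend it periodically. The resulting field $\tilde f$ satisfies $H_1)$ with bounds independent of $Q$. If $f$ is $\mathbf Z^n$-periodic, we take instead $R$ an integer and $\tilde f=f$.

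Let $\hat f(\xi)$, $\xi\in\frac{2\pi}R\mathbf Z^n$, be the Fourier coefficients of $\tilde f$, and let $\hat f^\perp(\xi)$ be the component orthogonal to $\xi$. By Parseval's identity,

$$\sum|\xi|^2|\hat f^\perp|^2\ge\nu/8,\qquad\sum(1+|\xi|)^k|\hat f|^2\le C_k\quad\text{for every }k$$

The second bound shows that very low and very high frequencies contribute little to the first sum. So there is a real even $\psi\in C_c^\infty(\mathbf R^n\setminus\{0\})$, independent of $Q$, such that

$$v(\xi)=-2\pi\psi(\xi)|\xi|\hat f^\perp(\xi)\quad\text{satisfies}\quad\sum|v(\xi)|^2\ge c$$

Let $\beta$ be the one-dimensional marginal of $\chi$. It is smooth, even, and positive exactly on $]-1,1[$. Write $\beta_r=r^{-1}\beta(\cdot/r)$ and $p_\xi=\langle p,\xi\rangle/|\xi|$, and define

$$g_r(x,p)=\sum_\xi\langle v(\xi),p\rangle\,\beta_r(p_\xi)\,e^{i\langle\xi,x\rangle}$$

We denote by $\|\cdot\|_{1,\Lambda}$ and $\|\cdot\|_{2,\Lambda}$ the $L^1$ and $L^2$ norms on $Q\times\{|p|\le\Lambda\}$ for the measure $dx\,dp/(|Q|\lambda^n)$.

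Two elementary facts will be used.

*a)* Since $\chi$ is radial, $A_r[b(p_\xi)]=(\beta_r*b)(p_\xi)$. If $v\perp\xi$, then also $A_r[\langle v,p\rangle b(p_\xi)]=\langle v,p\rangle(\beta_r*b)(p_\xi)$.

*b)* If $\mu$ stays in a bounded subset of $C_c^\infty(\mathbf R^{n+1})$, the Fourier multiplier $\mu(\xi,\langle\xi,y\rangle)$ is bounded on $L^\infty$, uniformly in $y\in\mathbf R^n$ and $Q$. Indeed, Fourier inversion in $\mathbf R^{n+1}$ writes it as a superposition of translations of bounded total mass.

For $r\le\lambda/2$ we have

$$\|g_r\|_{2,\lambda}\ge c_0\sqrt{\lambda/r},\qquad|g_r(x,p)|\le C_0\lambda/r\quad\text{if }|p|\le2\lambda\tag{11}$$

The second bound follows from *b)*. The first follows from Parseval's identity: since $v\perp\xi$, the integral of $|\langle v,p\rangle|^2\beta_r(p_\xi)^2$ over $\{|p|\le\lambda\}$ is at least $c|v|^2\lambda^{n+1}/r$.

**Proposition 3.4** *Assume (7), $h\le t/2$ and $1/h\le r\le\lambda$. After enlarging $C_0$, we have $|g_r|\le C_0/t+E_1+E_2$ for $|p|\le2\lambda$, where $E_1,E_2\ge0$ and*

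$$\|E_1\|_{2,2\lambda}^2\le\frac{C\lambda}{r^2h}\log^2\frac th,\qquad\|E_2\|_{1,2\lambda}\le C\lambda h^2\log\frac th\tag{12}$$

**Proof** — In this proof $\Gamma_s,\Theta,G$ are built from $\tilde f$, while $\Phi^s$ remains the flow of (2).

*Step 1.* For $|s|\le h$, the Fourier coefficients of $\Gamma_s$ are bounded by $|\hat f||p|\min\{h,2/|\langle\xi,p\rangle|\}$. Integrating in $p$ gives, for $|\alpha|\ge1$,

$$\|\partial^\alpha\Gamma_s\|_{2,4\lambda}^2\le C\lambda h\sum|\xi|^{2|\alpha|-1}|\hat f|^2\le C_\alpha\lambda h$$

Sobolev's inequality controls the supremum over $|z|\le1$ in $m(s)$. As $\lambda h\ge1$, we obtain

$$\|\Theta\|_{2,4\lambda}^2\le C\lambda h\tag{13}$$

*Step 2.* Let $Q'$ consist of the points of $Q$ at distance at least $\lambda$ from $\partial Q$. For $x\in Q'$, all the trajectories and segments involved in (8) stay where $\tilde f=f$. So (8) holds on $Q'$.

Each $\Phi^{ih}$ in (8) preserves measure and maps $Q'\times\{|p|\le3\lambda\}$ into $Q\times\{|p|\le4\lambda\}$. The weights $1/(1+|i|)$ have sum at most $C\log(t/h)$. By (13) and Jensen's inequality, the terms of (8) containing $\Theta/(rh)$ satisfy the first bound in (12), and those containing $h\Theta^2$ satisfy the second.

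On $Q\setminus Q'$, whose relative measure is at most $C\lambda^{-3}$, we use $|A_rG|\le C\lambda$. This adds at most $C/\lambda\le C\lambda/(r^2h)$ to the squared $L^2$ norm.

Since $A_rG$ is odd in $p$, the upper bound also gives a lower bound. Thus $|A_rG|$ has a majorant of the required form. The multiplier $\psi(D)$ is convolution in $x$ with a fixed integrable kernel, so the same holds for $|\psi(D)A_rG|$.

*Step 3.* The Fourier coefficients of $G$ are $-|\xi|^2\langle\hat f,p\rangle b(p_\xi)$, where

$$b(a)=\int_{-h}^h\zeta(s)^2e^{is|\xi|a}ds,\qquad\hat b(y)=\int b(a)e^{-iay}da=\frac{2\pi}{|\xi|}\Big(1-\frac{|y|}{h|\xi|}\Big)_+^2$$

Put $b_1(a)=ab(a)$. By *a)*, the coefficients of $\psi(D)A_rG-g_r$ are

$$-\psi|\xi|^2\Big[\langle\hat f^\perp,p\rangle\Big(\beta_r*b-\frac{2\pi}{|\xi|}\beta_r\Big)(p_\xi)+\Big\langle\hat f,\frac\xi{|\xi|}\Big\rangle(\beta_r*b_1)(p_\xi)\Big]$$

On the support of $\psi$ we have $|\hat b(y)-2\pi/|\xi||\le C|y|/h$ and $\int|\hat b'|^2\le C/h$. By Plancherel's theorem, the two functions of $p_\xi$ above have squared $L^2(\mathbf R)$ norms at most $Ch^{-2}r^{-3}$ and $C/h$. Hence

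$$\|\psi(D)A_rG-g_r\|_{2,2\lambda}^2\le\frac{C\lambda}{h^2r^3}+\frac C{\lambda h}\le\frac{C\lambda}{r^2h}$$

and the modulus of this difference can be added to $E_1$. □

### 3.4 From Wide Beams to Narrow Beams

The term $E_2$ is small only in $L^1$. To make use of it, we must know that very large values carry little of the $L^2$ norm of $g_r$. This information comes from a wider beam.

**Lemma 3.5** *Let $K\ge1$ and $L,\Lambda>0$. For $|p|\le\Lambda$ we have $|g_r|\le CKL+E_0$, where $E_0\ge0$ and*

$$\|E_0\|_{2,\Lambda}\le C\sqrt K\,\|(|g_{Kr}|-L)_+\|_{2,\Lambda+Kr}$$

**Proof** — Fix $\psi_1\in C_c^\infty(\mathbf R^n\setminus\{0\})$ equal to $1$ on the support of $\psi$. Let $S$ be the operator $A_{Kr}$ followed by the multiplier

$$\mu(\xi,p)=K\psi_1(\xi)\,\frac{\beta(p_\xi/r)}{(\beta*\beta)(p_\xi/(Kr))}$$

taken to be zero for $|p_\xi|\ge r$. By *a)*, $Sg_{Kr}=g_r$. Since $\beta*\beta>0$ on $[-1,1]$, fact *b)* shows that $S$ has norm at most $CK$ on $L^\infty$.

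For all $\xi$ and $q$,

$$\int|\mu(\xi,p)|^2\chi_{Kr}(p-q)\,dp\le CK^2\,r\max\beta_{Kr}\le CK$$

By Parseval's identity and Jensen's inequality, $\|SF\|_{2,\Lambda}\le C\sqrt K\|F\|_{2,\Lambda+Kr}$. Now write $g_{Kr}=F_1+F_2$ with $|F_1|\le L$ and $|F_2|=(|g_{Kr}|-L)_+$, and take $E_0=|SF_2|$. □

**Proposition 3.6** *There is $\gamma_0$, depending only on $n,f,l$, such that for large $\lambda$ assumption (7) implies*

$$\big\|\min\{|g_{r_0}|,C_0/t\}\big\|_{2,\lambda}\ge\frac{c_0}2\sqrt{\lambda/r_0},\qquad r_0=\gamma_0/t\tag{14}$$

**Proof** — Let $\gamma_0\ge16$, to be chosen later, and define

$$\gamma_{k+1}=\gamma_k^{5/4},\qquad r_k=\gamma_k/t,\qquad\Lambda_k=\lambda+r_1+\dots+r_k$$

Let $k_*$ be the first index with $\gamma_k\ge\lambda t^2$. We have $r_0\le\gamma_0\lambda^{1/2}$ and $r_{k+1}\ge2r_k$. If $k_*\ge1$, then $r_{k_*}\le\lambda^{5/4}t^{3/2}\le\lambda^{7/8}$. Thus $r_k\le\lambda/2$ and $\Lambda_k\le2\lambda$ for $k\le k_*$ and large $\lambda$. Set

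$$\delta_k=\sqrt{r_k/\lambda}\ \|(|g_{r_k}|-C_0/t)_+\|_{2,\Lambda_k}$$

By (11), $\delta_{k_*}=0$.

Fix $k<k_*$ and write $\gamma=\gamma_k$, $r=r_k$. Apply Lemma 3.5 with $K=\gamma^{1/4}$, $L=C_0/t$ and $\Lambda=\Lambda_k$. Apply Proposition 3.4 with $h=t\gamma^{-3/4}$, which is allowed since $rh=\gamma^{1/4}$. Together they give, for $|p|\le\Lambda_k$,

$$(|g_r|-C_0/t)_+\le E_0+E_1+\min\{E_2,CK/t\}$$

The three terms satisfy

$$\frac r\lambda\|E_0\|_{2,\Lambda_k}^2\le C\delta_{k+1}^2,\qquad\frac r\lambda\|E_1\|_{2,\Lambda_k}^2\le C\gamma^{-1/4}\log^2\gamma$$

$$\frac r\lambda\|\min\{E_2,CK/t\}\|_{2,\Lambda_k}^2\le\frac{CKr}{\lambda t}\|E_2\|_{1,2\lambda}\le C\gamma^{-1/4}\log\gamma$$

Hence $\delta_k\le C_1\delta_{k+1}+C_1\gamma_k^{-1/10}$, with $C_1$ independent of $k$ and $\gamma_0$. It follows that

$$\delta_0\le\sum_{k\ge0}C_1^{k+1}\gamma_0^{-(5/4)^k/10}$$

The series converges, and its sum tends to $0$ as $\gamma_0\to\infty$. Choose $\gamma_0$ so that the sum is at most $c_0/2$. Then (14) follows from (11) and the triangle inequality. □

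## 4 Consequences for the Bolza Problem

### 4.1 Upper Bounds for the Shock-Free Time

**Proof of Theorem 2.2, ii) and iii)** — Suppose that (7) holds. The left side of (14) is at most $C/t$, and $\lambda/r_0=\lambda t/\gamma_0$. Hence $\lambda t^3\le C_2$. For large $\lambda$, the value $t=(2C_2/\lambda)^{1/3}$ lies in the range allowed in (7) and violates this inequality. Therefore $\tau^*(4\lambda)\le3(2C_2/\lambda)^{1/3}$, which proves *ii)*.

If $f$ is periodic and $f'\not\equiv f'^\star$, then $\nu(f)>0$, and $v$ is supported in a fixed finite subset of $2\pi\mathbf Z^n$. So $g_{r_0}(\cdot,p)$ vanishes unless $p$ lies in one of finitely many slabs $\{|p_\xi|\le r_0\}$. The left side of (14) is then at most $Ct^{-1}\sqrt{r_0/\lambda}$. This gives $\lambda t^2\le C_3$, where we may take $C_3\ge1$. The choice $t=(2C_3/\lambda)^{1/2}$ proves *iii)*. □

### 4.2 Lower Bounds from the Riccati Equation

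We use the following case of [6, Theorem 3.6]. Let $A,B$ be integrable matrix functions, with $B$ self-adjoint, and let $P_T$ be self-adjoint. Suppose that an absolutely continuous self-adjoint $\overline P$ on $[t_0,T]$ satisfies

$$\overline P'+A^\star\overline P+\overline PA+\overline P^2+B\le0,\qquad\overline P(T)\ge P_T$$

Then the solution of the corresponding equation with $P(T)=P_T$ exists on $[t_0,T]$.

Define

$$M(D)=1+\sup\Big\{\Big|\int_\Sigma\langle\partial^\alpha f,dx\rangle\Big|\ :\ 1\le|\alpha|\le3,\ \Sigma\text{ a segment of length at most }D\Big\}$$

**Proposition 4.1** *There is $\varepsilon_1\in\,]0,1]$, depending only on $n,f,l$, such that $tM(\lambda t)\le\varepsilon_1$ implies $\tau(\lambda)\ge t$.*

**Proof** — Take $T=0$, $h=t$ and $M=M(\lambda t)$. Let $\varphi\in C^2$ be convex with $|\nabla\varphi|\le\lambda$, and let $(x,p)$ be one of its characteristics. Then $m\le M$ and $\Theta\le2M$ at $(x(0),p(0))$. For small $\varepsilon_1$, (5) shows that

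$$N(s)=\int_s^0\sum_kp_k(\sigma)f_k''(x(\sigma))\,d\sigma$$

satisfies $|N|\le C_4M$ on $[-t,0]$. Consider the Riccati equation

$$P'+f'^\star P+Pf'+P^2+\sum_kp_kf_k''-l''=0,\qquad P(0)=-\varphi''(x(0))\le0\tag{15}$$

Set $\overline P(s)=N(s)+C_5M^2|s|I$. If $C_5\varepsilon_1\le1$, its operator norm is at most $(C_4+1)M$. Substituting it in the left side of (15) gives

$$-C_5M^2I+f'^\star\overline P+\overline Pf'+\overline P^2-l''$$

This is nonpositive if we first choose $C_5$ large and then $\varepsilon_1$ small. Hence (15) has a solution on $[-t,0]$.

The derivative $X(s)$ of the map $x(0)\mapsto x(s)$ solves $X'=(f'+P)X$ with $X(0)=I$, so it is invertible. This map moves points a bounded distance and is therefore proper. By Hadamard's theorem it is a diffeomorphism of $\mathbf R^n$, and there is no shock. □

**Proof of Theorem 2.2, i)** — We always have $M(D)\le1+CD$, so $t=c\lambda^{-1/2}$ is allowed. If $f$ has compact support, $M$ is bounded. If $f'=f'^\star$, then $\partial_if=\nabla f_i$. Each $\partial^\alpha f$ with $|\alpha|\ge1$ is then the gradient of a bounded function, and $M$ is bounded again. □

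### 4.3 A Drift with Late Shocks

We need a field with positive mean square vorticity and small integrals along all segments. Colourings of a checkerboard with small integrals along segments were constructed in [12], [11]. Real weights suffice here, so we can use Gluskin's method [9] of comparing Gaussian measures. We combine it with Royen's theorem [14]: for a centered Gaussian measure, a finite intersection of closed symmetric convex sets has measure at least the product of their measures.

Fix a nonzero smooth divergence-free field $\phi$ on $\mathbf R^2$, supported in $\{|x|<1/2\}$. For $a:\mathbf Z^2\to\mathbf R$, put $f_a=\sum_ka_k\phi(\cdot-k)$.

**Lemma 4.2** *Let $\theta_j\ge1$, $j\ge0$, satisfy $\sum e^{-\theta_j}<\infty$. There is a bounded $a$ such that the mean of $a_k^2$ over $[-R,R]^2$ has a positive limit and the function $M$ of $f_a$ satisfies*

$$M(2^J)\le C\sum_{j=0}^J\sqrt{2^j\theta_j}\qquad\text{for all integers }J\ge0\tag{16}$$

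*Here $C$ depends only on $\phi$ and $(\theta_j)$.*

**Proof** — Let $N\ge2$ be a power of two. Take the $a_k$ to be independent standard Gaussian variables for $k\in\{1,\dots,N-1\}^2$, and zero otherwise.

Fix $D=2^j\le N$, an integer $0\le i<N/D$ and $1\le|\alpha|\le3$. Let $Y(y,z)$ be the integral of $\langle\partial^\alpha f_a,dx\rangle$ along the segment from $(iD,y)$ to $((i+1)D,y+z)$. Divide the rectangle $-N\le y\le2N$, $|z|\le D$ into unit squares. Do the same with the two coordinates exchanged. For each $j$ this produces at most $CN^2$ pairs consisting of a function $Y$ and a square.

On one square $Y=\sum a_kY_k$, where at most $CD$ of the $Y_k$ are nonzero and each has $C^2$ norm at most $C$. So the Sobolev norm on that square satisfies $\mathbf E\|Y\|_{H^2}^2\le C_6D$. Diagonalizing this quadratic form gives $\mathbf E\exp(\|Y\|_{H^2}^2/(4C_6D))\le2$. For $\theta\ge2$, the conditions

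$$\|Y\|_{H^2}^2\le4C_6D(\theta_j+\theta),\qquad a_k^2\le4\theta\tag{17}$$

therefore fail with probabilities at most $2e^{-\theta_j-\theta}$ and $2e^{-\theta}$ respectively.

Each condition defines a closed symmetric convex set. By Royen's theorem they all hold with probability at least $\exp(-CN^2e^{-\theta})$. By Chernoff's bound, the event $\sum a_k^2\le(N-1)^2/2$ has probability at most $\exp(-(N-1)^2/11)$. For a large $\theta$ independent of $N$, we thus find $a^N$ satisfying all the conditions (17) and $\sum(a_k^N)^2\ge(N-1)^2/2$.

Consider a segment of length at most $2^J$. By symmetry, assume that its slope lies in $[-1,1]$, and discard the part outside $0\le x_1\le N$. Its projection on the first axis is a union of at most two dyadic intervals of each length $2^j$, $0\le j\le J$, and at most two intervals of length less than $1$. Each dyadic piece either misses the support of $f_{a^N}$ or is one of the segments above. Since the $H^2$ norm controls the supremum on a square, (16) holds for $a^N$ with $C$ independent of $N$.

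The set of sequences satisfying (16) and $a_k^2\le4\theta$ is shift invariant and compact in the product topology. Average the Dirac masses at the shifts of $a^N$ by $k\in\{1,\dots,N-1\}^2$, and let $N\to\infty$ along a subsequence. The limit is a shift invariant probability measure on this set, under which $a_0^2$ has mean at least $1/2$. The pointwise ergodic theorem for $\mathbf Z^2$ provides the required $a$. □

**Proof of Theorem 2.3** — Choose positive integers $j_1<j_2<\dots$ such that $\omega\ge k$ on $[D_k,\infty[$, where $D_k=2^{j_k}$. Set

$$\theta_j=\min_{k\ge1}\big(k+2\log(1+|j-j_k|)\big)$$

Then $\sum_je^{-\theta_j}\le\sum_{j,k}e^{-k}(1+|j-j_k|)^{-2}<\infty$. Take $a$ from Lemma 4.2 and define

$$f(x)=(f_a(x_1,x_2),0,\dots,0)$$

This field is divergence-free and satisfies $H_1)$. The curl of $\phi$ is not identically zero, since otherwise $\phi$ would be harmonic with compact support. The translates of $\phi$ have disjoint supports, so the mean of $|f'-f'^\star|^2$ has a positive limit.

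The integral of $\langle\partial^\alpha f,dx\rangle$ along a segment equals the integral along its projection on the plane $(x_1,x_2)$. Hence (16) holds for $f$, and

$$M(D)\le C\sqrt{D\log\log D}\quad\text{for large }D,\qquad M(D_k)\le C\sqrt{kD_k}$$

The first bound and Proposition 4.1 give $\tau(\lambda)\ge c(\lambda\log\log\lambda)^{-1/3}$. For the second assertion, put $t_k=\varepsilon_1/M(D_k)$ and $\lambda_k=D_k/t_k\ge D_k$. Proposition 4.1 gives $\tau(\lambda_k)\ge t_k$, and so

$$\omega(\lambda_k)\lambda_k^{1/3}\tau(\lambda_k)\ge kD_k^{1/3}t_k^{2/3}\ge ck^{2/3}\longrightarrow+\infty\qquad\square$$
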